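\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{R\'enyi entropy minimizers for highly symmetric qubit POVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every highly symmetric POVM in dimension two, every order $\alpha>0$ and every Bloch radius $r\in(0,1]$, we find all states of radius $r$ that minimize the R\'enyi entropy of the outcomes. This extends the theorem of S\l omczy\'nski and Szymusiak, which is the case $\alpha=r=1$. For the cuboctahedral and icosidodecahedral POVMs the minimizers jump between the vertices and the centres of the triangular faces as $\alpha$ or $r$ varies. For pure states and $\alpha<2$, the states orthogonal to the POVM elements are the only minimizers, with one exception: for the icosidodecahedron this holds precisely below a critical order $\alpha\approx1.962$. We also obtain the informational power of all depolarized highly symmetric qubit POVMs.

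\smallskip
Keywords: POVM, R\'enyi entropy, informational power, quasiregular polyhedra, Hermite interpolation

MSC: 81P15, 94A17, 94A40, 52B15
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum measurement with more outcomes than dimensions usually gives a random result whatever the input state. The states for which this result is most predictable give a sharp uncertainty relation and, for a symmetric measurement, its classical capacity. Which states these are may depend on the entropy used to quantify predictability and on the noise in the apparatus. We determine this dependence completely for the most symmetric measurements of a qubit.

S\l omczy\'nski and Szymusiak \cite{SS} introduced \textsl{highly symmetric} POVMs (HS-POVMs). They showed that in dimension two the Bloch vectors of such a POVM form a regular polygon, a Platonic solid, or one of two quasiregular solids, the cuboctahedron and the icosidodecahedron. Their main theorem says that the Shannon entropy is minimal exactly at the states orthogonal to the POVM elements. They noted that the argument extends to R\'enyi orders up to $2$ for the polygons, tetrahedron, octahedron and icosahedron. Brandsen, Dall'Arno and Szymusiak \cite{BDS} proved that depolarizing noise does not move the Shannon minimizers of these three solids, and Szymusiak \cite{Sz} found the pure states of maximal Shannon entropy. For bounds on generalized entropies derived from the design property, see \cite{KG,Ra}.

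The same problem arises in potential theory, because the R\'enyi entropy of order $\alpha\ne1$ is a function of a sum of $2\alpha$-th powers of distances. Continuing the work of Stolarsky \cite{St}, Nikolov and Rafailov \cite{NR} found the extrema of these sums, for all exponents, for the polygon, simplex, cross-polytope and cube. Under sign conditions on derivatives of the potential, Borodachov found the maxima for the icosahedron \cite{B1} and the minima for the icosahedron and dodecahedron \cite{B2}; see also \cite{BDHSS}. The regular figures are thus largely understood, and we include them for completeness. Our main contribution concerns the quasiregular solids, whose entropy minimizers were, to our knowledge, known only for the Shannon entropy without noise.

We find all minimizers for all qubit HS-POVMs, all orders $\alpha>0$ and all Bloch radii $r\in(0,1]$ (Theorems \ref{main} and \ref{trans}). For the quasiregular solids the answer is not decided by the sign of one derivative, as it is for the regular ones. Instead, \textit{the vertices compete with the centres of the triangular faces, and the minimizers jump from one orbit to the other}. For example, for pure states the conclusion of \cite{SS} holds for all $\alpha\in(0,2)$ and all HS-POVMs but the icosidodecahedral one, where it breaks down at $\alpha\approx1.962$. For the Shannon entropy of that POVM it breaks down at $r\approx0.936$.

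The method of \cite{SS} bounds the entropy by a polynomial that touches it on one orbit. At a jump we need a bound that is exact on two orbits at once. Following an idea of Stolarsky, we reduce the problem to the even moments of the Bloch vectors. For the icosidodecahedron we prove that each moment at a point $u$ is at most a convex combination of its values on the two orbits, with weights that depend on $u$ but not on the order of the moment. Over the pentagonal faces this follows from Hermite interpolation, used as in \cite{SS,CK}. Over the triangular faces it follows from a convexity property of the moments on circles around the fivefold axes. The cuboctahedron needs only a simpler form of the latter argument. Restriction to such circles, and counting zeros in the exponent, were used for regular figures in \cite{NR}.

In Sec.~\ref{setup} we formulate the problem, and in Sec.~\ref{method} we prepare the general tools. Sec.~\ref{ico} contains the moment inequality. In Sec.~\ref{global} we prove the main theorem and locate the jumps, and in Sec.~\ref{power} we compute the informational power.

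\section{Highly symmetric POVMs and their R\'enyi entropy}\label{setup}

Let $V\subset S^2$ be the vertex set of a regular polygon inscribed in a great circle (the digon included), a Platonic solid, a cuboctahedron or an icosidodecahedron, and put $N=|V|$. By \cite[Theorem 1]{SS}, the qubit HS-POVMs are exactly the families $((\mathbb I+x\cdot\sigma)/N)_{x\in V}$, where $\sigma$ is the vector of Pauli matrices. A state with Bloch vector $ru$, where $u\in S^2$ and $0<r\le1$, gives the probabilities
\[
\pi_x=(1+r\,x\cdot u)/N .
\]
The same probabilities arise when the pure state $u$ is measured by the \textsl{depolarized} POVM $\Pi_r=((\mathbb I+r\,x\cdot\sigma)/N)_{x\in V}$. We fix $r$ and $\alpha>0$ and minimize over $u\in S^2$ the R\'enyi entropy $H_\alpha=(1-\alpha)^{-1}\ln\sum_x\pi_x^\alpha$, where $H_1=-\sum_x\pi_x\ln\pi_x$.

Let $f(t)=((1+t)^\alpha-1-\alpha t)/(\alpha(\alpha-1))$, or $f(t)=(1+t)\ln(1+t)-t$ if $\alpha=1$, and put
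\[
g(t)=f(rt),\qquad \Phi(u)=\sum_{x\in V}g(x\cdot u).
\]
Since $\sum_xx=0$, we have
\[
H_\alpha=\ln N-\frac{\ln(1+\alpha(\alpha-1)\Phi/N)}{\alpha-1},\qquad H_1=\ln N-\frac{\Phi}{N}.
\]
Hence \textit{the minimizers of $H_\alpha$ are the maximizers of $\Phi$}. The same holds for the Tsallis entropy. For $m\ge2$,
\[
f^{(m)}(t)=A_m(1+t)^{\alpha-m},\qquad A_m=(\alpha-2)(\alpha-3)\cdots(\alpha-m+1),\quad A_2=1.
\]
The Taylor series of $f$ converges absolutely on $[-1,1]$. So, if $V=-V$, then
\begin{equation}\label{series}
\Phi=\sum_{k\ge1}c_kM_k,\qquad c_k=\frac{2A_{2k}r^{2k}}{(2k)!},\qquad M_k(u)=\frac12\sum_{x\in V}(x\cdot u)^{2k}.
\end{equation}
We call $M_k$ the \textsl{moments} of $V$.

The \textsl{index} $n$ of $V$ is the number of vertices for a polygon, $3$ for the tetrahedron, $4$ for the solids with octahedral symmetry, and $6$ for those with icosahedral symmetry. For a solid, every invariant polynomial of degree less than $n$ is constant on $S^2$. The points of $S^2$ on rotation axes are called \textsl{inert}. They are critical for every smooth invariant function. A \textsl{mirror} is a plane of symmetry of $V$.

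Centres of faces are always projected radially onto $S^2$. We write $V^*$ for the set of
\begin{itemize}
\item midpoints of the arcs between adjacent vertices, for a polygon with $n\ge3$;
\item centres of the faces, for a Platonic solid;
\item centres of the square or pentagonal faces, for a quasiregular solid.
\end{itemize}
For a quasiregular solid, $T$ is the set of centres of its triangular faces.

\section{The minimization method}\label{method}

\subsection{Hermite interpolation}

If $L$ is the Hermite interpolant of $g$ at the nodes $t_0,\dots,t_m$, listed with multiplicity, then
\begin{equation}\label{error}
g(t)-L(t)=\frac{g^{(m+1)}(\zeta)}{(m+1)!}\prod_{i=0}^m(t-t_i)
\end{equation}
for some $\zeta\in(-1,1)$. At a simple node $\pm1$ only continuity of $g$ is needed.

For moments we use Newton's form. Let $h_l$ be the complete homogeneous symmetric polynomial of degree $l$, with $h_l=0$ for $l<0$. For a polynomial $\omega$ put $\langle\omega\rangle(u)=\frac12\sum_{x\in V}\omega((x\cdot u)^2)$.

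\begin{lemma}\label{newton}
Let the nodes $y_0,\dots,y_m\in[0,1]$ include all the numbers $(x\cdot u_0)^2$, $x\in V$, and put $\omega_j(y)=\prod_{i<j}(y-y_i)$. Let $\varepsilon=\pm1$ satisfy $\varepsilon\omega_{m+1}\le0$ on $[0,1]$. If $\varepsilon\langle\omega_j\rangle(u)\le\varepsilon\langle\omega_j\rangle(u_0)$ for all $j\le m$, then $\varepsilon M_k(u)\le\varepsilon M_k(u_0)$ for all $k$.
\end{lemma}

\begin{proof}
We have
\[
y^k=\sum_{j=0}^mh_{k-j}(y_0,\dots,y_j)\,\omega_j(y)+h_{k-m-1}(y_0,\dots,y_m,y)\,\omega_{m+1}(y),
\]
and all the values of $h$ here are nonnegative. Sum over $y=(x\cdot u)^2$ and over $y=(x\cdot u_0)^2$. The last term vanishes in the second sum.
\end{proof}

\subsection{Rotation about an axis}

Consider a regular $m$-gon on $S^2$ with axis $a$. Let $u$ move on a circle around $a$, with azimuth $\varphi$ measured from a vertex. Its inner products with the vertices are $t_j=C+R\cos(\varphi+2\pi j/m)$, with constants $C$ and $R>0$. Square brackets denote divided differences.

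\begin{lemma}\label{ring}
Let $G$ be continuous on $[-1,1]$ and analytic on $(-1,1)$. Then $S=\sum_jG(t_j)$ is a continuous function of $X=\cos m\varphi$. For $|X|<1$ and $\kappa=R^m/2^{m-1}$,
\[
S'(X)=\kappa\,G'[t_1,\dots,t_m],\qquad S''(X)=\kappa^2\,G'[t_1,t_1,\dots,t_m,t_m].
\]
In particular, $S'$ and $S''$ are positive multiples of values of $G^{(m)}$ and $G^{(2m)}$, respectively.
\end{lemma}

\begin{proof}
We have $U(t):=\prod_j(t-t_j)=\kappa\,(T_m((t-C)/R)-X)$, where $T_m$ is the Chebyshev polynomial. For $|X|<1$ all $t_j$ lie in $(-1,1)$, and $2\pi iS=\oint GU'/U$ along a contour around them. Since $\partial_X(U'/U)=-\kappa(1/U)'$, integration by parts gives $2\pi iS'=\kappa\oint G'/U$. Hence $2\pi iS''=\kappa^2\oint G'/U^2$. These integrals represent the stated divided differences.
\end{proof}

\subsection{Exceptional orders}

Let $V$ be a centrally symmetric solid. We call $\alpha$ \textsl{exceptional} if $\alpha\in[2j,2j+1]$ for an integer $j\ge n/2$; in this case $A_n>0$. Since $A_{2k+2}=(\alpha-2k)(\alpha-2k-1)A_{2k}$, for every other $\alpha$ all the coefficients $c_k$ with $k\ge n/2$ have the sign of $A_n$. For exceptional orders the series \eqref{series} has a small tail of the opposite sign.

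\begin{lemma}\label{tail}
Let $j\ge2$ and $\alpha\in[2j,2j+1]$. Then $c_1,\dots,c_j>0$, $c_k\le0$ for $k>j$, and
\[
\sum_{k>j}2k|c_k|\le\frac{c_j}{8j-4},\qquad c_j\le\frac{2j+1}{\binom{2j}{2l}}\,c_l\le c_l\quad(1\le l<j).
\]
\end{lemma}

\begin{proof}
Up to a common positive factor, $c_k=\binom\alpha{2k}r^{2k}$. This gives the signs, and it suffices to take $r=1$. The terms of $\sum_i(-1)^i\binom{\alpha-1}{i}=0$ with $i>2j$ have a common sign, and those with $i\le2j$ add up to $\binom{\alpha-2}{2j}$. Therefore
\[
\sum_{k>j}2k\left|\binom{\alpha}{2k}\right|\le\alpha\sum_{i>2j}\left|\binom{\alpha-1}{i}\right|=\alpha\left|\binom{\alpha-2}{2j}\right|=\binom\alpha{2j}\frac{(\alpha-2j)(2j+1-\alpha)}{\alpha-1}.
\]
The last fraction is at most $1/(8j-4)$. The other inequalities follow from $\binom\alpha{2j}\le2j+1\le\binom{2j}{2l}\le\binom\alpha{2l}$.
\end{proof}

The moment $M_k$ is convex and homogeneous on $\mathbb R^3$, and its gradient at an inert point $u_0$ is $2kM_k(u_0)u_0$. Hence
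\begin{equation}\label{tangent}
M_k(u_0)-M_k(u)\le2kM_k(u_0)(1-u\cdot u_0).
\end{equation}
As $M_k(u_0)$ does not increase with $k$, for $\alpha\in[2j,2j+1]$ we obtain
\begin{equation}\label{cut}
\Phi(u_0)-\Phi(u)\ge\sum_{k\le j}c_k\bigl(M_k(u_0)-M_k(u)\bigr)-\frac{c_jM_{j+1}(u_0)}{8j-4}(1-u\cdot u_0).
\end{equation}

\section{Moments of the icosidodecahedron}\label{ico}

\subsection{Icosahedral invariant polynomials}

Put $\tau=(1+\sqrt5)/2$ and $\mu_\pm=(5\pm\sqrt5)/10$. In this section $V$ consists of the cyclic permutations of $(0,0,\pm1)$ and $\frac12(\pm\tau^{-1},\pm1,\pm\tau)$. The six fivefold axes are spanned by the cyclic permutations of $(\pm1,0,\tau)$. Let
\[
v=(0,0,1),\quad w=\frac{(0,\tau^{-1},\tau)}{\sqrt3},\quad p=\frac{(1,0,\tau)}{\sqrt{1+\tau^2}},\quad q=\frac{(0,1,\tau)}{\sqrt{1+\tau^2}}.
\]
Then $v\in V$, $w\in T$ and $p\in V^*$. The spherical triangle $\Delta$ with vertices $v,w,p$ is a fundamental domain of the symmetry group $I_h$, and its vertices are its only inert points.

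For the fifteen pairs $\pm x\in V$, the nonzero values of $(x\cdot u)^2$ are:
\begin{itemize}
\item at $v$: $1$ once, and $\frac14$, $\tau^{\pm2}/4$ four times each;
\item at $w$: $\frac13$ six times, and $\tau^{\pm2}/3$ three times each;
\item at $p$: $\mu_\pm$ five times each;
\item at $q$: $\mu_\pm$ once each, and $5\mu_\pm/4$, $\mu_\pm/4$, $(5\pm2\sqrt5)/20$ twice each.
\end{itemize}
Define two invariants on $S^2$ by
\[
P=5\tau^{-3}(\tau^2u_1^2-u_2^2)(\tau^2u_2^2-u_3^2)(\tau^2u_3^2-u_1^2),\qquad Q=124P-256\bigl(M_5-\tfrac{95}{64}\bigr).
\]
The list above gives Tab.~\ref{values}.

\begin{table}[h]
\caption{Invariants and moments of the icosidodecahedron.}\label{values}
\centering
\begin{tabular}{cccccccc}
\hline
&$P$&$Q$&$M_3$&$M_4$&$M_5$&$M_6$&$M_7$\\
\hline
$v$&$0$&$0$&$35/16$&$7/4$&$95/64$&$1347/1024$&$1235/1024$\\
$w$&$5/27$&$640/81$&$20/9$&$49/27$&$125/81$&$4/3$&$845/729$\\
$p$&$-1$&$0$&$2$&$7/5$&$1$&$18/25$&$13/25$\\
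$q$&$0$&$4$&$35/16$&$7/4$&$47/32$&$32391/25600$&$28327/25600$\\
\hline
\end{tabular}
\end{table}

The invariant polynomials of $I_h$ are generated by three basic ones, of degrees $2$, $6$ and $10$, whose Jacobian vanishes only on the mirrors \cite[Ch.~3]{Hu}. By the table, $Q$ is not a function of $P$, so after homogenization $P$ and $Q$ serve as the last two. On $S^2$, the invariants of degree at most $8$, $10$ and $14$ are therefore spanned by $\{1,P\}$, $\{1,P,Q\}$ and $\{1,P,Q,P^2\}$, respectively. They are determined by their values at $v,w,p,q$. Writing $\widehat M_k=25600(M_k-M_k(v))$, we find $\widehat M_1=\widehat M_2=0$ and
\begin{equation}\label{moments}
\begin{gathered}
\widehat M_3=4800P,\qquad \widehat M_4=8960P,\qquad \widehat M_5=12400P-100Q,\\
\widehat M_6=16026P+783P^2-321Q,\qquad \widehat M_7=20202P+2639P^2-637Q.
\end{gathered}
\end{equation}
We also put
\[
s=\tfrac{27}5P,\qquad E=Q-\tfrac{128}3P,
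\]
so that $s(v)=0$, $s(w)=1$ and $E(v)=E(w)=0$.

\begin{lemma}\label{range}
On $S^2$ we have $-1\le P\le5/27$, with equality only on the orbits of $p$ and $w$, respectively. Moreover, $Q\ge6P$ and $E\ge s(1-s)$.
\end{lemma}

\begin{proof}
Off the mirrors $dP$ and $dQ$ are independent. So the extrema of $P$, $Q-6P$ and $E-s(1-s)$ lie on mirrors. All mirrors are equivalent, and we take $u=(0,\sin\theta,\cos\theta)$ and $\xi=-\sqrt5\cos2\theta$. The values $\xi=\pm\sqrt5,\,-5/3,\,-1,\,1$ correspond to the orbits of $v,w,q,p$. On this circle $Q$ is a polynomial of degree at most five in $\xi$. It is determined by its values at these five points and its critical point $\xi=1$. We get
\begin{align*}
P&=-\tfrac18(5-\xi^2)(1+\xi),& Q&=-\tfrac18(5-\xi^2)(\xi-1)^2(1+3\xi),\\
1+P&=\tfrac18(\xi-1)^2(\xi+3),& E&=\tfrac1{24}(5-\xi^2)(3\xi+5)^2(5-\xi),
\end{align*}
and $1-s=\frac1{40}(3\xi+5)^2(7-3\xi)$. This proves the claims about $P$, and $E\ge0$.

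If $\xi\le-1$, then $P\ge0$, so $Q\ge\frac{128}3P\ge6P$. Also
\[
s(1-s)=\frac{81}{200}(-1-\xi)\frac{7-3\xi}{5-\xi}\,E\le0.405\cdot1.24\cdot1.9\,E\le E.
\]
If $\xi\ge-1$, then $s(1-s)\le0\le E$, and $Q\ge6P$ follows from $(\xi-1)^2(1+3\xi)\le6(1+\xi)$. The latter is clear for $\xi\le-1/3$. For $\xi\ge-1/3$ use $(\xi-1)^2\le16/9$ and $1+3\xi\le3(1+\xi)$.
\end{proof}

The polynomial $P$ is a positive multiple of the product of the six forms $a\cdot u$, where $a$ runs through the two triples
\begin{equation}\label{triples}
(\pm1,0,\tau),\ (0,\tau,1)\qquad\text{and}\qquad(\pm\tau,1,0),\ (0,-\tau,1).
\end{equation}
All these forms except $u_2-\tau u_1$ are positive at $w,p$ and nonnegative at $v$. Hence all six are nonnegative on $\Delta_+=\{u\in\Delta:P(u)\ge0\}$. This set is the spherical triangle with vertices $v$, $w$ and $q'$, where $q'$ is the unit vector along $(\tau^{-1},1,2+\tau)$. Note that a linear form which is positive at the vertices of a spherical triangle attains its minimum over the triangle at a vertex.

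\begin{lemma}\label{dist}
For $u\in\Delta$ we have $1-u\cdot w\le(1-s)/4$ and $1-u\cdot v\le2(Q-26P)$.
\end{lemma}

\begin{proof}
If $s\le0$, the first claim follows from $u\cdot w\ge p\cdot w>3/4$. Let $u\in\Delta_+$. Each triple in \eqref{triples} is permuted by the rotations about $w$, so the mean of $(a\cdot u)/(a\cdot w)$ over it equals $u\cdot w$. The AM--GM inequality gives $s\le(u\cdot w)^6$. Since $u\cdot w\ge v\cdot w>0.93$, we get $1-s\ge6\cdot0.93^5(1-u\cdot w)\ge4(1-u\cdot w)$.

Next let $y_a=(a\cdot u)^2$, with one unit vector $a$ on each fivefold axis. Then
\[
\sum_ay_a(25y_a^2-25y_a+5)^2=Q-26P,
\]
since both sides are invariants of degree at most $10$ with values $0,26,4$ at $v,p,q$. For $a=(\tau,1,0)/\sqrt{1+\tau^2}$, the linear inequalities $0\le a\cdot u\le p\cdot u/\sqrt5$ hold at $v,w,p$, and hence on $\Delta$. So $y_a\le1/5$, and $25y_a^2-25y_a+5\ge1$. As $u_1,u_2\ge0$ and $u_3>0.85$ on $\Delta$,
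\[
Q-26P\ge y_a\ge\frac{1-u_3^2}{1+\tau^2}\ge\frac{1-u_3}2.\qedhere
\]
\end{proof}

\subsection{Convexity around the fivefold axes}

Around a fivefold axis we measure the azimuth $\varphi$ from one of the nearest vertices and put $X=\cos5\varphi$. Thus $X=\pm1$ exactly on the mirrors through that axis.

\begin{lemma}\label{convex}
Let $k\ge6$. On the circle of angular radius $\vartheta\in(0,\pi/4]$ around a fivefold axis, $M_k$ is a function of $X$, and $d^2M_k/dX^2>0$ for $|X|<1$.
\end{lemma}

\begin{proof}
The vertices above the equator form two pentagons, with heights $\sqrt{\mu_\pm}$, radii $\sqrt{\mu_\mp}$ and azimuths $0$ and $\pi$. Those on the equator form a decagon with azimuth $\pi/2$. With $G(t)=t^{2k}$ in Lemma~\ref{ring},
\[
M_k=S_+(X)+S_-(-X)+\tfrac12S_0(1-2X^2).
\]
The second derivative of the last term is $-2S_0'+8X^2S_0''\ge-2S_0'$. Put $i=k-5\ge1$. The divided difference of $G'$ at ten nodes is $2k\,h_{2i}$, so
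\begin{equation}\label{second}
\frac{d^2M_k}{dX^2}\ge\frac{2k\sin^{2k}\vartheta}{256}\bigl(\mu_-^5B^+_i+\mu_+^5B^-_i-B^0_i\bigr).
\end{equation}
Here $B_i^\pm$ and $B_i^0$ are the values of $h_{2i}$ at the ten numbers $x\cdot u/\sin\vartheta$, where $x$ runs twice through the corresponding pentagon, or once through the decagon.

For the decagon these numbers are $\pm z_1,\dots,\pm z_5$, with $z_j^2\le1$ and $\sum z_j^2=5/2$. Thus $\sum z_j^{2l}\le5/2$ for all $l\ge1$. So the series
\[
\sum_{i\ge0}B^0_it^i=\prod_j(1-z_j^2t)^{-1}=\exp\sum_{l\ge1}\frac{t^l}{l}\sum_jz_j^{2l}
\]
is dominated coefficientwise by $(1-t)^{-5/2}$. That is, $B_i^0\le b_i:=\binom{i+3/2}{i}$.

By the Hermite--Genocchi formula, $h_{2i}(t_1,\dots,t_{10})/\binom{2i+9}9$ is the mean of $(\sum\lambda_jt_j)^{2i}$ over the standard simplex. For the pentagons the arguments have mean $\sqrt{\mu_\pm}\cot\vartheta\ge\sqrt{\mu_\pm}$. Jensen's inequality gives $B_i^\pm\ge\binom{2i+9}9\mu_\pm^i$, whence
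\begin{align*}
\mu_+^5B_1^-&>3>b_1=\tfrac52,&\mu_+^5B_2^-&>10>b_2=\tfrac{35}8,\\
\mu_+^5B_3^-&>20>b_3=\tfrac{105}{16},&\mu_-^5B_4^+&>10>b_4=\tfrac{1155}{128}.
\end{align*}
All arguments of $B_i^+$ are positive, and the largest is at least $\sqrt{\mu_+}+\sqrt{\mu_-}\cos(\pi/5)>1.27$. So $B_{i+1}^+\ge1.6B_i^+$, whereas $b_{i+1}\le1.3b_i$ for $i\ge4$. Therefore $\mu_-^5B_i^+>b_i$ for all $i\ge4$, and the right side of \eqref{second} is positive for every $i\ge1$.
\end{proof}

\subsection{A bound that is exact on two orbits}

Put $s_+=\max(s,0)\in[0,1]$, and for $u\in\Delta$ define
\begin{align*}
D_k(u)&=(1-s_+)M_k(v)+s_+M_k(w)-M_k(u),\\
\delta(u)&=(1-s_+)(1-u\cdot v)+s_+(1-u\cdot w).
\end{align*}
Note that $\delta(u)>0$ unless $u\in\{v,w\}$.

\begin{proposition}\label{two}
On $\Delta$ we have $D_k\ge0$ for all $k\ge1$, and $D_5\ge\delta/2304$.
\end{proposition}

\begin{proof}
\textsl{Pentagonal part, $P\le0$.} We apply Lemma~\ref{newton} with $u_0=v$, $\varepsilon=1$ and the nodes $0,\frac14,\frac14,z,z',z,z',1$, where $z=\tau^{-2}/4<0.1$ and $z'=\tau^2/4$. Then $\omega_8\le0$ on $[0,1]$, $\omega_6=(y-z)\omega_5$ and, up to terms of degree at most two,
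\[
\omega_5=y^5-\tfrac54y^4+\tfrac12y^3,\qquad y\omega_5=y^6-\tfrac54y^5+\tfrac12y^4-\tfrac5{64}y^3,
\]
\[
\omega_7=y^7-2y^6+\tfrac32y^5-\tfrac{17}{32}y^4+\tfrac3{32}y^3.
\]
Let $N_j=25600(\langle\omega_j\rangle(u)-\langle\omega_j\rangle(v))$. Then $N_0=N_1=N_2=0$. From \eqref{moments}, $Q\ge6P$ and $P^2\le-P$ we get
\begin{align*}
N_3&=4800P,\qquad N_4=(6560-4800z)P,\qquad N_5=3600P-100Q\le3000P,\\
N_6&=(4631-3600z)P+783P^2-(196-100z)Q\le(2672-3000z)P,\\
N_7&=2440P+1073P^2-145Q\le497P.
\end{align*}
All these numbers are nonpositive, so $D_k\ge0$. By Lemma~\ref{dist},
\[
256D_5=Q-124P\ge Q-26P\ge\delta/2.
\]

\textsl{Triangular part, $P\ge0$.} By \eqref{moments}, $D_k=0$ for $k\le4$, and $256D_5=E$. Since $Q-26P=E+\frac{250}{81}s$, Lemmas \ref{range} and \ref{dist} give
\[
\delta\le2E+\bigl(\tfrac{500}{81}+\tfrac14\bigr)s(1-s)\le9E=2304D_5.
\]

Let $k\ge6$, and suppose that $D_k$ has a negative minimum over $\Delta_+$ at $u$. By the first part $P(u)>0$. By invariance, $u$ is then a local maximum on $S^2$ of $\Psi=M_k-(M_k(w)-M_k(v))s$.

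Consider the axes $a_\pm=(\pm1,0,\tau)/\sqrt{1+\tau^2}$. At $v,w,q'$ the forms $a_\pm\cdot u$ are positive, and their squares are at least $\mu_+$, $(5+2\sqrt5)/15$ and $\tau^2/5$, respectively. These numbers exceed $1/2$, so the angles between $u$ and $a_\pm$ lie in $(0,\pi/4)$.

On a circle around either axis, $P$ is an even trigonometric polynomial in $\varphi$ of degree at most six and period $2\pi/5$. It is therefore affine in $X$. By Lemma~\ref{convex}, $\Psi$ is strictly convex in $X$ on the circle through $u$, which forces $X(u)=\pm1$. Thus $u$ lies on a mirror through $a_+$ and on a mirror through $a_-$. The only plane through both axes is $u_2=0$, and it meets $\Delta_+$ only at $v$. Hence the two mirrors are distinct, $u$ is inert, and so $u=w$. This contradicts $D_k(w)=0$.
\end{proof}

\section{Global minima of the R\'enyi entropy}\label{global}

\subsection{The main theorem}

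For either quasiregular solid put $\Gamma(\alpha,r)=\Phi(v)-\Phi(w)$, where $v\in V$ and $w\in T$.

\begin{theorem}\label{main}
Let $V$ represent a qubit HS-POVM of index $n$, and let $\alpha>0$ and $0<r\le1$. Recall that $A_n=(\alpha-2)\cdots(\alpha-n+1)$. The set of all $u\in S^2$ minimizing $H_\alpha$ is:
\begin{enumerate}
\item the whole sphere for a solid, or the circumscribed circle for a polygon, if $A_n=0$;
\item $V^*$, if $A_n<0$;
\item $V$, if $A_n>0$ and $V$ is a polygon or a Platonic solid;
\item $V$, $T$ or $V\cup T$, according as $\Gamma(\alpha,r)$ is positive, negative or zero, if $A_n>0$ and $V$ is quasiregular.
\end{enumerate}
\end{theorem}

\begin{proof}
We look for the maximizers of $\Phi$. If $V$ is a solid and $A_n=0$, then $\Phi$ is an invariant polynomial of degree less than $n$, hence constant. So for solids we assume $A_n\ne0$.

\medskip
\textsl{Case I (prismatic symmetry)}

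\textbf{Regular $n$-gon.} The function $\Phi$ depends only on the projection of $u$ onto the span of $V$. On the unit ball of this span it is strictly convex, with minimum at $0$. So its maximizers on $S^2$ lie in the span, which settles the digon. For $n\ge3$, Lemma~\ref{ring} shows that on the circle the derivative of $\Phi$ with respect to $\cos n\varphi$ has the sign of $A_n$. This gives (1)--(3).

\medskip
\textsl{Case II (tetrahedral symmetry)}

\textbf{Tetrahedron.} Let $\varepsilon$ be the sign of $A_3$, and interpolate $g$ at $\varepsilon,-\varepsilon/3,-\varepsilon/3$. By \eqref{error}, $g\le L$, with equality only at the nodes. The sum $\sum_xL(x\cdot u)$ is constant. It equals $\Phi(u)$ exactly when all $x\cdot u$ are nodes. Since $\sum_xx\cdot u=0$, this means $u\in\varepsilon V$, and $-V=V^*$.

\medskip
\textsl{Case III (octahedral symmetry)}

We take the fourfold axes as coordinate axes. Around each of them let $X=\cos4\varphi$, with $\varphi$ measured from another one. Then $X=1$ means that one of the other two coordinates vanishes, and $X=-1$ means that their squares are equal. On the axis itself both statements hold.

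\smallskip
\textbf{Octahedron and cube.} By Lemma~\ref{ring}, $d\Phi/dX$ has the sign of $A_4$ for the octahedron, and the opposite sign for the cube. If it is positive, all products $u_iu_j$ with $i\ne j$ vanish at a maximizer. If it is negative, all $u_i^2$ are equal there. This gives (2) and (3).

\smallskip
\textbf{Cuboctahedron.} Let $e_2,e_3$ be the elementary symmetric functions of $u_1^2,u_2^2,u_3^2$. Then
\[
M_2=1+e_2,\qquad M_3=(2+9e_2-39e_3)/4.
\]
Thus $M_2$ is minimal exactly on $V^*$. By Lemma~\ref{newton} with $\varepsilon=-1$ and the nodes $0,\frac12,\frac12$, every $M_k$ is minimal there. If $A_4<0$, then $c_k<0$ for all $k\ge2$, and (2) follows.

Let $A_4>0$ and $\alpha\notin[4,5]\cup[6,7]$, so that $A_8>0$. Around a coordinate axis, $V$ splits into three squares with azimuths $0$, $0$ and $\pi/4$. By Lemma~\ref{ring}, $\Phi$ is strictly convex in $X$. So all nonzero coordinates of a maximizer have the same modulus, and the maximizer lies in $V\cup T\cup V^*$. For $w\in T$ and $p\in V^*$,
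\[
\Phi(w)-\Phi(p)=2g(0)+\sum_\pm\Bigl(3g\bigl(\pm\sqrt{2/3}\bigr)-4g\bigl(\pm\sqrt{1/2}\bigr)\Bigr).
\]
This five-point functional vanishes on cubics and has a positive coefficient at the largest point. It is therefore a positive multiple of a fourth divided difference of $g$, which is positive. This excludes $V^*$ and gives (4).

For the two remaining intervals we show that the maximizers form $T$. Assume $u_i\ge0$ and let $w=(1,1,1)/\sqrt3$. Then
\[
D:=M_2(w)-M_2(u)=\tfrac13-e_2=\tfrac12\sum_i\bigl(u_i^2-\tfrac13\bigr)^2\ge\tfrac16|u-w|^2=\tfrac13(1-u\cdot w).
\]
Also $M_4(w)\le M_3(w)=8/9<1$. For $\alpha\in[4,5]$, \eqref{cut} gives
\[
\Phi(w)-\Phi(u)\ge c_2\bigl(\tfrac13-\tfrac1{12}\bigr)(1-u\cdot w).
\]
For $\alpha\in[6,7]$ we have $c_3/c_2=r^2(\alpha-4)(\alpha-5)/30\le1/5$. Schur's inequality $9e_3\ge4e_2-1$ yields $M_3(w)-M_3(u)\ge-\frac{25}{12}D$. Hence \eqref{cut} gives
\[
\Phi(w)-\Phi(u)\ge c_2\bigl(\tfrac7{36}-\tfrac1{20}\bigr)(1-u\cdot w).
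\]
Both bounds are positive for $u\neq w$.

\medskip
\textsl{Case IV (icosahedral symmetry)}

We keep $v,w,p,P,s$ and $\Delta$ from Sec.~\ref{ico}. The icosahedron, dodecahedron and icosidodecahedron are the orbits of $p$, $w$ and $v$. Evaluation at $p$ and $w$ shows that their moments satisfy
\[
M_3=\mathrm{const}+\lambda P,\qquad M_4=\mathrm{const}+\tfrac{28}{15}\lambda P,
\]
with $\lambda=-\frac6{25}$, $\frac29$ and $\frac3{16}$, respectively. So $\langle\omega_3\rangle$ is an increasing affine function of $M_3$. The same holds for $\langle\omega_4\rangle$ if $y_0+\dots+y_3<28/15$ (compare \cite[Remark 3.2]{B2}). All the choices of nodes in Lemma~\ref{newton} made below meet this condition.

Suppose that $A_6<0$. By Lemma~\ref{range}, for each of the three solids $M_3$ is minimal exactly on $V^*$. Apply Lemma~\ref{newton} with $\varepsilon=-1$. For the two Platonic solids take the nodes $(5\pm2\sqrt5)/15$, each twice. For the icosidodecahedron take $0,\mu_-,\mu_-,\mu_+,\mu_+$. It follows that every $M_k$ is minimal on $V^*$. Since $c_k<0$ for $k\ge3$, this proves (2). From now on $A_6>0$.

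\smallskip
\textbf{Icosahedron.} Interpolate $g$ at the simple nodes $\pm1$ and the double nodes $\pm1/\sqrt5$. By \eqref{error}, $\Phi(u)$ is at most the constant $\sum_xL(x\cdot u)$. Equality holds exactly when all $(x\cdot u)^2$ lie in $\{1/5,1\}$. Since $M_1=2>6/5$, this means $u\in V$.

\smallskip
\textbf{Dodecahedron.} Here $M_3$ is maximal exactly on the orbit of $w$. Lemma~\ref{newton} with $\varepsilon=1$ and the nodes $\frac19,\frac19,\frac59,\frac59,1$ gives $M_k\le M_k(w)$ for all $k$. This proves (3) if $\alpha$ is not exceptional.

Let $\alpha\in[2j,2j+1]$ with $j\ge3$, and let $u\in\Delta$. As $\lambda\ge3/16$, Lemma~\ref{dist} gives $M_3(w)-M_3(u)=\frac{5\lambda}{27}(1-s)\ge\frac5{36}(1-u\cdot w)$. As $M_4(w)<2$, \eqref{cut} and Lemma~\ref{tail} give
\begin{equation}\label{wwins}
\Phi(w)-\Phi(u)\ge c_3\bigl(\tfrac5{36}-\tfrac1{10}\bigr)(1-u\cdot w),
\end{equation}
which is positive for $u\ne w$.

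\smallskip
\textbf{Icosidodecahedron.} We must show that no $u\in\Delta\setminus\{v,w\}$ is a maximizer. We have $D_1=D_2=0$, and so
\begin{equation}\label{mix}
(1-s_+)\Phi(v)+s_+\Phi(w)-\Phi(u)=\sum_{k\ge3}c_kD_k(u).
\end{equation}
If $\alpha$ is not exceptional, all these $c_k$ are positive, and \eqref{mix} is positive by Proposition~\ref{two}.

Let $\alpha\in[2j,2j+1]$ with $3\le j\le6$. Tab.~\ref{values} and Proposition~\ref{two} give $M_k\le M_k(w)$ for $k\le6$. Also $\lambda=3/16$ and $M_4(w)<2$. Hence \eqref{wwins} holds here too.

Finally, let $j\ge7$. For $k\ge7$ both $M_k(v)$ and $M_k(w)$ are less than $1.21$, so \eqref{tangent} gives $D_k\le1.21\cdot2k\,\delta$. By Proposition~\ref{two} and Lemma~\ref{tail} with $l=5$, the sum \eqref{mix} is at least
\[
c_5\delta\left(\frac1{2304}-\frac{1.21\,(2j+1)}{(8j-4)\binom{2j}{10}}\right)\ge c_5\delta\left(\frac1{2304}-\frac{1.21\cdot15}{52\cdot1001}\right)>0.\qedhere
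\]
\end{proof}

\subsection{The transition points}

It remains to describe the sign of $\Gamma$.

\begin{theorem}\label{trans}
Let $V$ be quasiregular and $0<r\le1$. There are numbers $0\le\alpha_-(r)<n<\alpha_+(r)<\infty$ such that, for every $\alpha>0$ with $A_n>0$, the set of minimizers of $H_\alpha$ is $T$ if $\alpha_-<\alpha<\alpha_+$, is $V\cup T$ if $\alpha=\alpha_\pm$, and is $V$ otherwise.
\end{theorem}

\begin{proof}
Let $\nu$ be the signed measure that gives mass $1$ to $x\cdot v$ and mass $-1$ to $x\cdot w$ for each $x\in V$. It is symmetric and annihilates the polynomials of degree less than $n$. Put $K_1(t)=\nu((t,1])$ and $K_{l+1}(t)=\int_t^1K_l$. For $2\le l\le n$ the function $K_l$ vanishes at $\pm1$ to order $l-1$. Integration by parts gives
\[
\Gamma(\alpha,r)=A_nJ(\alpha),\qquad J(\alpha)=r^n\int_{-1}^1(1+rt)^{\alpha-n}K_n(t)\,dt,
\]
and the integral converges for all $\alpha>0$, also when $r=1$.

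The successive values of $K_1$, read from $t=1$ downwards, are
\begin{gather*}
1,-2,2,-2,2,-1\quad\text{(cuboctahedron)},\\
1,-2,2,-4,0,-3,1,-1,3,0,4,-2,2,-1\quad\text{(icosidodecahedron)}.
\end{gather*}
They have five and nine sign changes. By Rolle's theorem each integration removes at least one. So $K_4$ has at most two in the first case, and $K_6$ at most four in the second. In the second case $K_6$ is even and positive just below $1$, and
\[
5!\,K_6(0)=\tfrac12\sum_x\bigl(|x\cdot v|^5-|x\cdot w|^5\bigr)=2.522\ldots-2.536\ldots<0.
\]
Its number of sign changes is thus twice an odd number, and so equals two.

A Laplace integral has no more real zeros, counted with multiplicity, than its density has sign changes \cite[Part V, Ch.~1]{PS}. Applied in the variable $\ln(1+rt)$, this shows that $J$ has at most two zeros in $(0,\infty)$. We have $J(n)<0$, because $M_{n/2}(v)<M_{n/2}(w)$. We have $J(\alpha)>0$ for large $\alpha$, because the term $(1+r)^\alpha$ dominates $\Gamma$. Hence $J$ has exactly one zero $\alpha_+$ in $(n,\infty)$ and at most one zero $\alpha_-$ in $(0,n)$, and these are simple. If the latter does not exist, put $\alpha_-=0$. Now apply Theorem~\ref{main}(4).
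\end{proof}

For $r=1$ we have $J(\alpha)=Z(\alpha)/(\alpha(\alpha-1)\cdots(\alpha-n+1))$, where
\[
Z(\alpha)=\sum_{x\in V}\bigl((1+x\cdot v)^\alpha-(1+x\cdot w)^\alpha\bigr).
\]
The transition points are located by evaluating this explicit sum.
\begin{itemize}
\item For the cuboctahedron, $Z'(2)\approx-0.0089$ and $Z'(3)\approx-0.0295$. So $J(2)>0>J(3)$ and $2<\alpha_-<3$. Numerically, $\alpha_+\approx8.14$.
\item For the icosidodecahedron, $Z'(1)\approx0.0355$ and $Z'(2)\approx1.53\cdot10^{-4}$. So $J(1)>0>J(2)$ and $1<\alpha_-<2$. Numerically, $\alpha_-\approx1.962$ and $\alpha_+\approx24.01$.
\end{itemize}
Tab.~\ref{phases} shows the result.

\begin{table}[h]
\caption{The orders $\alpha$ for which the pure-state minimizers form $V$, $T$ or $V^*$.}\label{phases}
\centering
\begin{tabular}{ccc}
\hline
minimizers&cuboctahedron&icosidodecahedron\\
\hline
$V$&$(0,2)\cup(\alpha_+,\infty)$&$(0,\alpha_-)\cup(\alpha_+,\infty)$\\
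$T$&$(3,\alpha_+)$&$(\alpha_-,2)\cup(3,4)\cup(5,\alpha_+)$\\
$V^*$&$(2,3)$&$(2,3)\cup(4,5)$\\
\hline
\end{tabular}
\end{table}

For $\alpha<2$ the sign of $A_n$ is $(-1)^n$. The set $-V$ equals $V$ for even $n$ and $V^*$ for odd $n$. This gives the following statement, whose case $\alpha=1$ is the main theorem of \cite{SS}.

\begin{corollary}
Let $0<\alpha<2$. For every qubit HS-POVM other than the icosidodecahedral one, the pure states minimizing $H_\alpha$ are exactly those orthogonal to an element of the POVM. For the icosidodecahedral POVM this is true if and only if $\alpha<\alpha_-(1)\approx1.962$.
\end{corollary}

\begin{remark}
For non-exceptional orders the proof of Theorem~\ref{main}(4) needs only the signs of the $c_k$. Let $g$ be any power series that converges absolutely on $[-1,1]$ and has positive coefficients in all even degrees from $n$ on. The same proof, applied to the even part of $g$, shows that for quasiregular $V$ the potential $\sum_xg(x\cdot u)$ can attain its maximum only on $V\cup T$. This covers the Gaussian potentials.
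\end{remark}

\section{Informational power of depolarized HS-POVMs}\label{power}

The \textsl{informational power} $W(\Pi_r)$ is the largest mutual information between an input ensemble and the outcome of $\Pi_r$. It is at most $\ln N-\min_uH_1$, with equality if some ensemble of minimizers averages to $\mathbb I/2$ \cite[Lemma 1]{BDS}. The uniform ensemble on an orbit of minimizers has this property.

\begin{corollary}
For every qubit HS-POVM and $0<r\le1$,
\[
W(\Pi_r)=\frac1N\sum_{x\in V}(1+r\,x\cdot u)\ln(1+r\,x\cdot u),
\]
where $u$ is chosen as follows. For a polygon or a Platonic solid, $u\in-V$. For each quasiregular solid there is $r_*\in(0,1)$ such that the optimal states $u$ form $T$ if $r<r_*$, $V\cup T$ if $r=r_*$, and $V$ if $r>r_*$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, it remains to find the sign of
\[
\Gamma(1,r)=\sum_{k\ge n/2}\frac{d_k\,r^{2k}}{k(2k-1)},\qquad d_k=M_k(v)-M_k(w).
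\]
For the cuboctahedron, $d_k=1+4^{1-k}-3(2/3)^k$ is negative for $k=2$ and positive for $k\ge3$. For the icosidodecahedron, Tab.~\ref{values} gives $d_3,\dots,d_6<0<d_7$. Moreover $d_8=\frac{581}{512}-\frac{2209}{2187}>0$, and $M_k(w)\le M_9(w)<1<M_k(v)$ for $k\ge9$.

Hence $\Gamma(1,r)/r^4$ in the first case, and $\Gamma(1,r)/r^{12}$ in the second, is strictly increasing and negative for small $r$. Its value at $r=1$ is $Z'(1)$, about $0.1133$ and $0.0355$ respectively. So it has exactly one zero $r_*\in(0,1)$.
\end{proof}

Numerically, $r_*\approx0.727$ for the cuboctahedron and $r_*\approx0.936$ for the icosidodecahedron. Thus the stability of optimal ensembles under noise, proved in \cite{BDS} for the tetrahedron, octahedron and icosahedron, holds for a qubit HS-POVM exactly when its Bloch vectors form a regular figure.

\begin{thebibliography}{99}

\bibitem{B1} S. Borodachov, \textit{Min-max polarization for certain classes of sharp configurations on the sphere}, arXiv:2203.13756.

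\bibitem{B2} S. Borodachov, \textit{Absolute minima of potentials of certain regular spherical configurations}, arXiv:2210.04295.

\bibitem{BDHSS} P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff, M. Stoyanova, \textit{Universal minima of discrete potentials for sharp spherical codes}, arXiv:2211.00092.

\bibitem{BDS} S. Brandsen, M. Dall'Arno, A. Szymusiak, \textit{Communication capacity of mixed quantum $t$ designs}, arXiv:1603.06320.

\bibitem{CK} H. Cohn, A. Kumar, \textit{Universally optimal distribution of points on spheres}, J. Amer. Math. Soc. 20 (2007), 99--148.

\bibitem{Hu} J. E. Humphreys, \textit{Reflection Groups and Coxeter Groups}, Cambridge University Press, 1990.

\bibitem{KG} A. Ketterer, O. G\"uhne, \textit{Entropic uncertainty relations from quantum designs}, arXiv:1911.07533.

\bibitem{NR} N. Nikolov, R. Rafailov, \textit{On extremums of sums of powered distances to a finite set of points}, arXiv:1211.2975.

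\bibitem{PS} G. P\'olya, G. Szeg\H{o}, \textit{Problems and Theorems in Analysis II}, Springer, 1976.

\bibitem{Ra} A. E. Rastegin, \textit{Complementarity relations for design-structured POVMs in terms of generalized entropies of order $\alpha\in(0,2)$}, arXiv:2107.14162.

\bibitem{SS} W. S\l omczy\'nski, A. Szymusiak, \textit{Highly symmetric POVMs and their informational power}, arXiv:1402.0375.

\bibitem{St} K. B. Stolarsky, \textit{The sum of the distances to $N$ points on a sphere}, Pacific J. Math. 57 (1975), 563--573.

\bibitem{Sz} A. Szymusiak, \textit{Pure states of maximum uncertainty with respect to a given POVM}, arXiv:1701.01139.

\end{thebibliography}

\end{document}
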